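\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{myalg}{Algorithm}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\Uad{{U_{\mathrm{ad}}}}
\def\Ust{{U_{\mathrm{stat}}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}

\title{Global norm convergence of a Bregman method for semilinear optimal control problems without second-order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article the iterative Bregman method of P\"orner and Wachsmuth is carried over to nonconvex problems. We treat distributed tracking problems for monotone semilinear elliptic and parabolic equations, with bounded box constraints and without control cost. The Bregman iteration, whose parameter may be constant, is restarted in each step of a damped Gauss--Newton method. From every starting point the controls approach the set of stationary points in the norm of $L^2(\Omega)$. This remains true for perturbed data if the Bregman iteration is stopped by the a priori rule of the linear theory. No attainability, source, bang-bang or second-order condition is needed. The proof rests on a stability theorem for singular arcs, which also shows that every $L^2$-local solution is a strong local solution. Under a second-order condition and an active set condition we obtain convergence rates.
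\end{abstract}

\section{Introduction}
The subject of this article is the optimal control problem
\begin{equation}\label{P}\tag{$\mathbf{P}$}
\begin{split}
\text{Minimize}&\quad H(u):=\frac12\|S(u)-z\|^2\\
\text{such that}&\quad u_a\le u\le u_b\quad\text{a.e. in }\Omega,
\end{split}
\end{equation}
where the state $y=S(u)$ solves
\begin{equation}\label{state}
Ay+d(\cdot,y)=u\quad\text{in }\Omega,\qquad A=-\Delta\quad\text{or}\quad A=\partial_t-\Delta .
\end{equation}
This problem is nonconvex in general. It is also ill-posed: if admissible controls $u_i$ converge only weakly, then the targets $S(u_i)$ converge in norm while the solutions $u_i$ do not. The desired state $z$ need not be attainable. A solution can have a bang-bang part as well as singular arcs, that is, sets on which $u_a<u<u_b$.

For linear $S$, P\"orner and Wachsmuth \cite{PW16} regularized \eqref{P} by the Bregman iteration of \cite{OBGXY,BRH}. Its parameters $\alpha_k$ need not tend to zero, so the subproblems stay well-conditioned, and the controls nevertheless converge in norm. P\"orner \cite{P16} gave an a priori stopping rule for perturbed data $\|z^\delta-z\|\le\delta$. It depends on a regularity exponent of the unknown solution, and it makes the smallest error among the computed iterates tend to zero.

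For nonlinear $S$, the norm convergence results for iterative regularization known to us are local, or they restrict the nonlinearity. Bregman methods \cite{BB,JZ}, like Landweber and Newton methods \cite{KNS}, are analyzed for attainable data under a tangential cone condition or a similar hypothesis; see \cite{CN} for a semilinear equation. In optimal control one works instead with second-order sufficient conditions, often combined with assumptions on the level sets of the adjoint state \cite{C12,CWW,CDJ,FJ}. The Tikhonov error estimates of \cite{PW18} are of this kind. These hypotheses concern the unknown solution and can rarely be checked.

We show that norm convergence requires none of them. Our method applies the Bregman iteration to the linearized problem and then performs a line search. Let $\Ust$ be the set of stationary points of \eqref{P}, and let $\gamma_k:=\sum_{i=1}^k\alpha_i^{-1}$. We only assume that the bounds are in $L^\infty(\Omega)$, that $d$ is nondecreasing with a locally Lipschitz derivative, and that the targets are sufficiently integrable (Assumption \ref{ass}). The main results are as follows.
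\begin{itemize}
\item For exact data and any starting point, the iterates are relatively compact in $L^2(\Omega)$ and accumulate only in $\Ust$. The whole sequence converges if one accumulation point is isolated in $\Ust$ (Theorem \ref{thm:exact}).
\item For perturbed data, the $L^2$-distance of the computed control to $\Ust$ tends to zero if the number $k(\delta)$ of Bregman steps satisfies $\gamma_{k(\delta)}\to\infty$ and $\delta^2\gamma_{k(\delta)}\to0$. The outer iteration is ended by a computable test (Theorem \ref{thm:noise}).
\end{itemize}
The condition on $k(\delta)$ is the one known for linear equations with attainable data \cite{FS}.

Newton methods with a restarted inner regularizing iteration are classical \cite{K97,KNS}, and a standard descent argument shows that weak accumulation points are stationary. The difficulty is to exclude oscillations of the controls on singular arcs. Usually the linearization error is treated as additional noise. This requires a rate for the states, which is not available without a second-order condition.

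We prove instead that the solution of the linearized problem depends continuously, in norm, on the state at which one linearizes, although it is discontinuous in $z$ (Theorem \ref{thm:stab}). The argument is a local energy estimate in the spirit of the dead core theory for higher order equations \cite{Be,ADS}. It is carried out at the density points of the singular set, so this set need not have any regularity.

Section \ref{sec:method} introduces the method, and Section \ref{sec:stab} contains the stability theorem. Convergence, the stopping rule and rates are established in Section \ref{sec:noise}. In Section \ref{sec:cons} we draw conclusions for Tikhonov regularization and for local solutions.

\paragraph*{Notation.}
We write $\|\cdot\|$, $(\cdot,\cdot)$ and $\dist$ for the norm, inner product and distance in $L^2(\Omega)$. The admissible set is $\Uad$, with projection $P_\Uad$ and indicator function $I_\Uad$. The letter $C$ denotes constants that do not depend on iteration indices, on $\delta$, or on the choice of admissible controls.

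\section{Bregman iteration}\label{sec:method}

\subsection{Setting}
Let $\Omega_0\subset\R^n$ be a bounded Lipschitz domain. In the elliptic case we set $\Omega=\Omega_0$, $A=A^*=-\Delta$ and $m=n$. In the parabolic case we set $\Omega=\Omega_0\times(0,T)$, $A=\partial_t-\Delta$, $A^*=-\partial_t-\Delta$ and $m=n+2$. All equations carry homogeneous Dirichlet conditions, and in the parabolic case zero initial values for $A$ and zero terminal values for $A^*$.

The space $W(Q)$ consists of the $\varphi\in L^2(Q)$ whose spatial derivatives $\nabla\varphi$, $\nabla^2\varphi$ and time derivative $\partial_t\varphi$ lie in $L^2(Q)$. Time derivatives are to be omitted in the elliptic case. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The bounds $u_a\le u_b$ lie in $L^\infty(\Omega)$. The function $d(x,y)$ is measurable in $x\in\Omega$ and differentiable in $y\in\R$, with $d(\cdot,0)\in L^\infty(\Omega)$ and $d_y\ge0$. For $y$ in bounded sets, $d_y$ is bounded and Lipschitz continuous in $y$, uniformly in $x$. The targets $z$ and $z^\delta$ belong to $L^s(\Omega)$ for some $s\ge2$ with $s>m/2$, and $\|z^\delta-z\|\le\delta$.
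\end{assumption}

Thus $s=2$ is allowed for elliptic equations with $n\le3$. We do not need a uniform bound for $z^\delta$ in $L^s(\Omega)$.

The following facts are standard \cite{GT,LSU,Tr}. For $u\in\Uad$, equation \eqref{state} has a unique bounded weak solution, and $\|S(u)\|_{L^\infty}\le C$. For $0\le c\in L^\infty(\Omega)$, the operator $S_c:=(A+c)^{-1}$ is compact and injective on $L^2(\Omega)$, with adjoint $S_c^*=(A^*+c)^{-1}$. Both operators map $L^2(\Omega)$ into $W_{\mathrm{loc}}(\Omega)$. They are bounded on $L^2(\Omega)$ and from $L^s(\Omega)$ to $L^\infty(\Omega)$, uniformly in $c$, and
\begin{equation}\label{resolvent}
S_c-S_{c'}=S_c\,(c'-c)\,S_{c'} .
\end{equation}

For $u\in\Uad$ we put
\[
c_u:=d_y(\cdot,S(u)),\qquad f_u:=c_uS(u)-d(\cdot,S(u)),\qquad S'(u):=S_{c_u}.
\]
The linearized state and the adjoint state are
\[
Y_u(v):=S(u)+S'(u)(v-u)=S_{c_u}(v+f_u),\qquad p(u):=S'(u)^*(z-S(u)).
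\]

\begin{lemma}\label{lem:basic}
For $u,v,\hat u\in\Uad$, the quantities $\|S(u)-S(v)\|$, $\|S'(\hat u)(u-v)\|$ and $\|S_0(u-v)\|$ are bounded by constant multiples of each other. Moreover,
\begin{align}
\|c_u-c_v\|+\|f_u-f_v\|+\|S(v)-Y_u(v)\|&\le C\|S(u)-S(v)\|,\label{lip}\\
|H(v)-H(u)+(p(u),v-u)|&\le L\,\|S'(u)(v-u)\|^2,\label{taylor}
\end{align}
where $L=C(1+\|z\|_{L^s})$.
\end{lemma}

\begin{proof}
We have $S(u)-S(v)=S_c(u-v)$, where $0\le c\le C$ is a difference quotient of $d$. Hence the first claim follows from \eqref{resolvent}. The remainder
\[
R:=d(\cdot,S(v))-d(\cdot,S(u))-c_u\,(S(v)-S(u))
\]
satisfies $|R|\le C|S(v)-S(u)|^2$ and $S(v)-Y_u(v)=-S'(u)R$. Together with the uniform bound on the states and the Lipschitz continuity of $d$ and $d_y$, this gives \eqref{lip}. Finally,
\[
H(v)-H(u)+(p(u),v-u)=(p(u),R)+\tfrac12\|S(v)-S(u)\|^2,
\]
and $\|p(u)\|_{L^\infty}\le C(1+\|z\|_{L^s})$.
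\end{proof}

In particular, a sequence in $\Uad$ converges weakly if and only if its states converge in $L^2(\Omega)$. By \eqref{taylor}, every local solution of \eqref{P} belongs to
\[
\Ust:=\{u\in\Uad:\ (p(u),v-u)\le0\ \text{ for all }v\in\Uad\}.
\]
Let $G(u)$ be the unique minimizer of $H_u(v):=\frac12\|Y_u(v)-z\|^2$ over $\Uad$, and let
\[
\res(u):=\|S'(u)(G(u)-u)\|.
\]
The gradient of $H_u$ at $u$ is $-p(u)$. Therefore $u\in\Ust$ if and only if $G(u)=u$. We write $H^\delta$, $H_u^\delta$ and $G^\delta$ when $z$ is replaced by $z^\delta$. The set $\Ust$ and the function $\res$ always refer to the exact data.

\subsection{The method}
As in \cite{PW16,P16} we use the functional $J(v):=\frac12\|v\|^2+I_\Uad(v)$. For $\lambda\in\partial J(v')$, its Bregman distance satisfies
\[
D^\lambda(v,v'):=J(v)-J(v')-(\lambda,v-v')\ge\tfrac12\|v-v'\|^2 .
\]
Let $(\alpha_k)_k$ be a bounded sequence of positive numbers, so that $\gamma_k\to\infty$. The inner iteration is the method of \cite{PW16} for the linearized problem.

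\begin{myalg}\label{alg:inner}
Given $u\in\Uad$, let $v_0=P_\Uad(0)$ and $\lambda_0=0$. For $k=1,2,\dots$:
\begin{enumerate}
\item Compute the minimizer $v_k$ of $H^\delta_u(v)+\alpha_kD^{\lambda_{k-1}}(v,v_{k-1})$.
\item Set $\lambda_k:=\lambda_{k-1}+\alpha_k^{-1}S'(u)^*(z^\delta-Y_u(v_k))$.
\end{enumerate}
We write $B_k^\delta(u):=v_k$.
\end{myalg}

The optimality condition of step 1 says that $\lambda_k\in\partial J(v_k)$, so the iteration is well defined. Its subproblems are strongly convex and linear-quadratic, of the form treated in \cite[Section 4]{P16}.

For the outer iteration we fix integers $N_j\ge1$ with
\[
\Sigma:=\sum_{j=0}^\infty\gamma_{N_j}^{-1}<\infty .
\]
One may take $\alpha_k\equiv\alpha$ and $N_j=(j+1)^2$.

\begin{myalg}\label{alg:outer}
Choose any $u_0\in\Uad$. For $j=0,1,\dots$:
\begin{enumerate}
\item Compute $\hat u_j:=B^\delta_{N_j}(u_j)$ and $b_j:=S'(u_j)(\hat u_j-u_j)$.
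\item Let $\tau_j$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with
\[
H^\delta(u_j+\tau(\hat u_j-u_j))\le H^\delta(u_j)+\tau\,(S(u_j)-z^\delta,b_j)+\frac\tau4\|b_j\|^2 .
\]
\item Set $u_{j+1}:=u_j+\tau_j(\hat u_j-u_j)$.
\end{enumerate}
\end{myalg}

If $d$ is affine in $y$, then $B_k^\delta(u)$ does not depend on $u$ and is the iterate studied in \cite{P16}. The next lemma collects what follows from descent alone. We abbreviate $C_0:=\sup_{v\in\Uad}\frac12\|v\|^2$.

\begin{lemma}\label{lem:descent}
Algorithm \ref{alg:outer} is well defined, and $\sum_j\|b_j\|^2<\infty$. For all $j$ we have $H^\delta(u_j)\le H^\delta(u_0)+C_0\Sigma$ and
\begin{equation}\label{resest}
\big|\res(u_j)-\|b_j\|\big|\le(2C_0/\gamma_{N_j})^{1/2}+\delta .
\end{equation}
\end{lemma}

\begin{proof}
We first recall the argument for \cite[Theorem 3.4]{PW16}. For $v\in\Uad$, the iterates of Algorithm \ref{alg:inner} satisfy
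\begin{equation}\label{three}
\begin{split}
D^{\lambda_k}(v,v_k)-D^{\lambda_{k-1}}(v,v_{k-1})
&=(\lambda_k-\lambda_{k-1},v_k-v)-D^{\lambda_{k-1}}(v_k,v_{k-1})\\
&\le(\lambda_k-\lambda_{k-1},v_k-v).
\end{split}
\end{equation}
By convexity, the last term is at most $\alpha_k^{-1}(H^\delta_u(v)-H^\delta_u(v_k))$. Step 1 shows that $H_u^\delta(v_k)$ is nonincreasing in $k$. Since $D^{0}(v,v_0)\le C_0$, summation gives
\begin{equation}\label{value}
H^\delta_u(v_k)-H_u^\delta(v)\le C_0/\gamma_k\qquad\text{for all }v\in\Uad .
\end{equation}

Let $L$ be the constant of \eqref{taylor} for the target $z^\delta$. The line search accepts every $\tau\le\min\{1,1/(4L)\}$, so $\tau_j\ge\min\{1,1/(8L)\}$. For $v=u=u_j$, estimate \eqref{value} reads $(S(u_j)-z^\delta,b_j)+\frac12\|b_j\|^2\le C_0/\gamma_{N_j}$. Hence
\[
H^\delta(u_{j+1})+\frac{\tau_j}4\|b_j\|^2\le H^\delta(u_j)+C_0/\gamma_{N_j}.
\]
Summation yields the bound on $H^\delta(u_j)$ and $\sum_j\|b_j\|^2<\infty$.

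By \eqref{value} and the optimality of $G^\delta(u_j)$, we have
\[
\tfrac12\|S'(u_j)(\hat u_j-G^\delta(u_j))\|^2\le C_0/\gamma_{N_j}.
\]
Furthermore, $Y_u(G^\delta(u))$ and $Y_u(G(u))$ are the projections of $z^\delta$ and $z$ onto the closed convex set $Y_u(\Uad)$. Thus $\|S'(u)(G^\delta(u)-G(u))\|\le\delta$, and \eqref{resest} follows.
\end{proof}

\section{Stability of singular arcs}\label{sec:stab}
In this section we prove that $G$ maps weakly convergent sequences to norm convergent ones.

In the elliptic case, let $Q_r(x)$ be the ball with center $x$ and radius $r$. In the parabolic case, for $x=(x',t)$, let $Q_r(x)$ be the product of the ball of radius $r$ around $x'$ and the interval $(t-r^2,t+r^2)$. Lebesgue's differentiation theorem holds for these sets, and density points and Lebesgue points refer to them. With the center understood, we write
\[
[\varphi]_r:=\Big(\frac1{|Q_r|}\int_{Q_r}\varphi^2\Big)^{1/2}.
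\]

\begin{lemma}\label{lem:zero}
Let $\varphi\in W_{\mathrm{loc}}(\Omega)$. At almost every point of $Z:=\{\varphi=0\}$ we have $A\varphi=0$ and $[\varphi]_r=o(r^2)$ as $r\to0$.
\end{lemma}

\begin{proof}
The first derivatives of a Sobolev function vanish a.e.\ on its zero set. We apply this to $\varphi$ and then, for fixed time, to $\nabla\varphi$. It follows that $\Phi:=|\nabla^2\varphi|+|\partial_t\varphi|$ vanishes a.e.\ on $Z$, which gives the first claim.

Almost every point of $Z$ is a density point of $Z$ at which $[\Phi]_r\to0$. At such a point, Poincar\'e's inequality provides functions $\ell_r$, affine in space and constant in time, with
\[
[\varphi-\ell_r]_r\le Cr^2[\Phi]_r=o(r^2).
\]
Since $\sup_{Q_r}|\ell_r|\le C[\ell_r]_r$ and $|Q_r\setminus Z|=o(|Q_r|)$, we obtain for small $r$ that $[\ell_r]_r\le2[\chi_Z\ell_r]_r\le2[\varphi-\ell_r]_r$.
\end{proof}

In the next lemma, $e$ and $\pi$ stand for differences of two states and of two adjoint states. The sign condition \eqref{sign} has degree one in $\pi$, whereas the flux through the boundary of $Q_r$ is quadratic in $(\pi,e)$. For this reason smallness passes from one scale to the next.

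\begin{lemma}\label{lem:decay}
For $0<\eps\le M$ there is $\eta\in(0,1)$, independent of $r$, with the following property. Let $\pi,e\in W(Q_r)$, and let $E$ be a measurable set such that
\begin{gather}
|Ae|\le M\ \text{ a.e.\ in }Q_r,\qquad \pi\,Ae\ge\eps|\pi|\ \text{ a.e.\ in }E\cap Q_r,\label{sign}\\
|Q_r\setminus E|\le\eta^4|Q_r|,\qquad [A^*\pi+e]_r\le\eta^2r^2 .\label{small}
\end{gather}
Put $X(\rho):=\rho^{-4}[\pi]_\rho+\rho^{-2}[e]_\rho$. If $X(r)\le\eta$, then $X(r/2)\le\eta$.
\end{lemma}

\begin{proof}
We rescale space by $r$ and time by $r^2$, and we divide $\pi$ by $r^4$ and $e$ by $r^2$. This reduces the claim to $r=1$. Below, $C$ depends only on $n$, $\eps$ and $M$.

Let $h:=A^*\pi+e$. Since $[\pi]_1+[A^*\pi]_1\le2\eta$, interior regularity gives
\begin{equation}\label{interior}
\|\pi\|_{W(Q_{7/8})}\le C\eta .
\end{equation}
For a cutoff function $\phi\in C_c^\infty(Q_{7/8})$ with $0\le\phi\le1$, integration by parts yields
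\[
\int\phi\,\pi\,Ae=\int e\,A^*(\phi\pi)
=-\int\phi e^2+\int e\,\big(\phi h+\pi A^*\phi-2\nabla\phi\cdot\nabla\pi\big).
\]
By \eqref{sign}, the left-hand side is at least $\eps\int\phi|\pi|-2M\int_{Q_1\setminus E}|\pi|$. By \eqref{small} and the Cauchy--Schwarz inequality, $\int_{Q_1\setminus E}|\pi|$ and $\int_{Q_1}|eh|$ are at most $C\eta^3$. Hence
\begin{equation}\label{energy}
\int\phi\,(e^2+\eps|\pi|)\le C_\phi\,\eta\,\big(\eta^2+\|\pi\|_{L^2(\supp\phi)}+\|\nabla\pi\|_{L^2(\supp\phi)}\big).
\end{equation}

We use \eqref{energy} twice. First let $\phi=1$ on $Q_{3/4}$. With \eqref{interior} we get $\|\pi\|_{L^1(Q_{3/4})}\le C\eta^2$. The map $\pi\mapsto(\pi,\nabla\pi)$ is compact from $W(Q_{3/4})$ to $L^2(Q_{3/4})^{n+1}$. Thus Ehrling's lemma and \eqref{interior} provide, for each $\sigma>0$, a constant $C_\sigma\ge1$ independent of $\eta$ with
\[
\|\pi\|_{L^2(Q_{3/4})}+\|\nabla\pi\|_{L^2(Q_{3/4})}\le\vartheta\eta,\qquad\vartheta:=\sigma+C_\sigma\eta .
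\]
Now let $\phi$ be supported in $Q_{3/4}$ and equal to $1$ on $Q_{1/2}$. Then \eqref{energy} gives $[e]_{1/2}^2\le C\vartheta\eta^2$. Altogether,
\[
X(1/2)\le C(\vartheta+\vartheta^{1/2})\,\eta .
\]
It remains to choose first $\sigma$ and then $\eta$ small enough.
\end{proof}

We apply the lemma to the linear problems
\begin{equation}\label{Plin}
\text{Minimize}\quad\frac12\|S_c(u+f)-z\|^2\quad\text{such that}\quad u\in\Uad .
\end{equation}
The unique solution $u$ is characterized by its adjoint state $p=S_c^*(z-S_c(u+f))$: we have $u=u_b$ a.e.\ on $\{p>0\}$ and $u=u_a$ a.e.\ on $\{p<0\}$. In the following theorem the main case is $\theta_i=1$, that is, $z_i=z$. Other values are needed only in Section \ref{sec:cons}.

\begin{theorem}\label{thm:stab}
Let $c_i\ge0$ and $f_i$ be bounded in $L^\infty(\Omega)$, and let them converge to $c$ and $f$ in $L^2(\Omega)$. Let $\bar u$ solve \eqref{Plin}, with state $\bar y=S_c(\bar u+f)$. Let $u_i$ solve \eqref{Plin} for the data $c_i$, $f_i$ and $z_i:=\bar y+\theta_i(z-\bar y)$, where $\theta_i\in[0,1]$. Then $\|u_i-\bar u\|\to0$.
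\end{theorem}

\begin{proof}
It suffices to show that every subsequence has a further subsequence converging to $\bar u$, so we may pass to subsequences freely. Let $y_i$ and $p_i$ be the state and adjoint state of $u_i$, and let $\bar p$ be the adjoint state of $\bar u$.

\emph{Step 1: weak convergence.} Multiplication by $c-c_i$ tends to zero strongly on $L^2(\Omega)$, and $S_c$ is compact. By \eqref{resolvent}, $S_{c_i}\to S_c$ in the operator norm. We may assume $\theta_i\to\theta$ and $u_i\rightharpoonup u$. Then $y_i\to S_c(u+f)$. Passing to the limit in
\[
\|y_i-z_i\|\le\|S_{c_i}(v+f_i)-z_i\|,\qquad v\in\Uad,
\]
shows that $u$ solves \eqref{Plin} for the target $\bar y+\theta(z-\bar y)$. So does $\bar u$, because its adjoint state for this target is $\theta\bar p$. Hence $u=\bar u$.

On each of the sets $\{\bar u=u_a\}$ and $\{\bar u=u_b\}$, the functions $u_i-\bar u$ have a fixed sign. There they tend to zero in $L^1$ and, being uniformly bounded, in $L^2$. By dominated convergence, it remains to prove that $u_i\to\bar u$ a.e.\ on
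\[
E_0:=\{u_a<\bar u<u_b\}.
\]

\emph{Step 2: equations for the differences.} The functions
\[
e_i:=y_i-\bar y,\qquad
\pi_i:=p_i-\theta_i\bar p=\theta_i(S_{c_i}^*-S_c^*)(z-\bar y)-S_{c_i}^*e_i
\]
tend to zero in $L^2(\Omega)$. They satisfy
\begin{align}
Ae_i&=u_i-\bar u+g_i,\qquad g_i:=f_i-f-c_iy_i+c\bar y,\label{eq:e}\\
A^*\pi_i+e_i&=-c_i\pi_i+\theta_i(c-c_i)\bar p .\label{eq:pi}
\end{align}
The $g_i$ are bounded in $L^\infty(\Omega)$ and tend to zero in $L^2(\Omega)$. We may assume that $g_i\to0$ a.e. Choose $M\ge1$ with $|Ae_i|\le M$ and $0\le c,c_i\le M$.

Up to a null set, $E_0$ is the union of the sets
\[
E_l:=\{u_a+2/l\le\bar u\le u_b-2/l\}\cap\{|g_i|\le1/l\ \text{ for all }i\ge l\},\qquad l\ge1 .
\]
Fix $l$. On $E_l$ we have $\bar p=0$ a.e., and thus $\pi_i=p_i$. Let $i\ge l$. Where $\pi_i>0$ in $E_l$, we have $u_i=u_b$ and therefore $Ae_i\ge1/l$. Where $\pi_i<0$ in $E_l$, we have $u_i=u_a$ and therefore $Ae_i\le-1/l$. So \eqref{sign} holds with $E=E_l$ and $\eps=1/l$. Let $\eta$ be the corresponding number from Lemma \ref{lem:decay}, and let $X_i$ be the function $X$ for the pair $(\pi_i,e_i)$.

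\emph{Step 3: iteration at a point.} By Lemma \ref{lem:zero}, almost every $x\in E_l$ has the following three properties: it is a density point of $E_l$, it is a Lebesgue point of every $e_i$, and $[\bar p]_r=o(r^2)$ at $x$. For such a point we choose $r_0>0$, independent of $i$, such that $\overline{Q_{r_0}(x)}\subset\Omega$ and
\[
|Q_r\setminus E_l|\le\eta^4|Q_r|,\qquad M\big(\eta r^4+[\bar p]_r\big)\le\eta^2r^2\qquad\text{for all }r\le r_0 .
\]
Since $\pi_i,e_i\to0$ in $L^2(\Omega)$, there is an index $i(x)\ge l$ with $X_i(r_0)\le\eta$ for all $i\ge i(x)$.

Suppose that $X_i(r)\le\eta$ for some $r\le r_0$. Then \eqref{eq:pi} gives
\[
[A^*\pi_i+e_i]_r\le M\big([\pi_i]_r+[\bar p]_r\big)\le\eta^2r^2 ,
\]
and Lemma \ref{lem:decay} yields $X_i(r/2)\le\eta$. By induction, $[e_i]_r\le\eta r^2$ for all radii $r=2^{-\nu}r_0$, $\nu\in\N$. Consequently
\[
e_i(x)=0\qquad\text{for all }i\ge i(x).
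\]
By Lemma \ref{lem:zero}, $Ae_i=0$ a.e.\ on $\{e_i=0\}$. After removing countably many null sets, \eqref{eq:e} shows that $u_i(x)-\bar u(x)=-g_i(x)$ for all $i\ge i(x)$. Hence $u_i\to\bar u$ a.e.\ on $E_l$. Since $l$ was arbitrary, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:G}
If $u_i\rightharpoonup u$ in $\Uad$, then $\|G(u_i)-G(u)\|\to0$. The sets $G(\Uad)$ and $\Ust$ are compact in $L^2(\Omega)$. If a sequence in $\Uad$ satisfies $\res(u_i)\to0$, then its weak accumulation points are stationary and $\dist(G(u_i),\Ust)\to0$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{lip} and Theorem \ref{thm:stab}. Since $\Uad$ is weakly sequentially compact, $G(\Uad)$ is compact. So is its closed subset $\Ust$ of fixed points.

If $\res(u_i)\to0$ and a subsequence converges weakly to $\bar u$, then $S_0(G(\bar u)-\bar u)=0$ by Lemma \ref{lem:basic}. Thus $G(u_i)\to G(\bar u)=\bar u\in\Ust$ along this subsequence.
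\end{proof}

\begin{remark}
Theorem \ref{thm:stab} fails for general compact injective operators $K$ in place of $S_c$. Let $\Omega=(0,2)$, $u_b=-u_a=\chi_{(0,1)}$ and $z=0$. Let $r_i$ and $r_i'$ be the Rademacher functions of $(0,1)$ and $(1,2)$. Define
\[
Kr_i=2^{-i}r_i,\qquad Kr_i'=2^{-i}(i\,r_i+r_i'),
\]
and let $K$ map the orthogonal complement of these functions compactly and injectively into itself. Then $f_i=-r_i'/i$ tends to zero uniformly, but $\|K(u+f_i)\|$ is minimized over $\Uad$ by $u=r_i$.
\end{remark}

\section{Noise error estimate and stopping rule}\label{sec:noise}

\subsection{Noise estimate}
We need an error bound for the inner iteration that is uniform in the linearization point. The first lemma belongs to the linear theory. Its proof follows the technique of \cite{BRH} and \cite[Lemma 3.8]{PW16}, with explicit constants.

\begin{lemma}\label{lem:linear}
Let $u\in\Uad$ and $w,\tilde z\in L^2(\Omega)$ with $\|z^\delta-\tilde z\|\le\tilde\delta$. Let $v^*$ minimize $\|Y_u(v)-\tilde z\|$ over $\Uad$, with adjoint state $q:=S'(u)^*(\tilde z-Y_u(v^*))$. Put
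\[
\Theta(\gamma):=\sup_{v\in\Uad}\Big\{\big(\gamma q+S'(u)^*w-v^*,\,v-v^*\big)-\tfrac12\|v-v^*\|^2\Big\}\ge0 .
\]
Then
\[
\|B_k^\delta(u)-v^*\|^2\le\frac{2\|w\|^2}{\gamma_k}+\frac4{\gamma_k}\sum_{i=1}^k\frac{\Theta(\gamma_i)}{\alpha_i}+5\tilde\delta^2\gamma_k .
\]
\end{lemma}

\begin{proof}
We abbreviate $\xi:=z^\delta-\tilde z$, $\zeta_i:=S'(u)(v_i-v^*)$ and $D_i:=D^{\lambda_i}(v^*,v_i)$. Then
\[
\lambda_i=\gamma_iq+S'(u)^*\mu_i,\qquad\mu_i:=\sum_{l=1}^i\alpha_l^{-1}(\xi-\zeta_l).
\]
From \eqref{three} and $(q,v_i-v^*)\le0$ we obtain
\begin{equation}\label{quasi}
D_i-D_{i-1}\le\alpha_i^{-1}(\xi-\zeta_i,\zeta_i)\le\tilde\delta^2/(4\alpha_i).
\end{equation}
On the other hand,
\[
D_i=(\lambda_i-v^*,v_i-v^*)-\tfrac12\|v_i-v^*\|^2\le(\mu_i-w,\zeta_i)+\Theta(\gamma_i).
\]
We insert $\zeta_i=\xi-\alpha_i(\mu_i-\mu_{i-1})$. With $a_i:=\|\mu_i-w\|$ and $a_0=\|w\|$, this gives
\[
\alpha_i^{-1}D_i+\tfrac12a_i^2\le\tfrac12a_{i-1}^2+\alpha_i^{-1}\big(\tilde\delta a_i+\Theta(\gamma_i)\big).
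\]
Let $a:=\max_{1\le i\le k}a_i$ and $\beta:=\frac12\|w\|^2+\sum_{i=1}^k\alpha_i^{-1}\Theta(\gamma_i)$. For $l\le k$, summation yields
\[
\sum_{i=1}^l\alpha_i^{-1}D_i+\tfrac12a_l^2\le\beta+\tilde\delta\gamma_ka\le\beta+\tilde\delta^2\gamma_k^2+\tfrac14a^2 .
\]
Choosing $l$ with $a_l=a$ shows that $\frac14a^2\le\beta+\tilde\delta^2\gamma_k^2$. Choosing $l=k$ and using \eqref{quasi}, we arrive at
\[
\gamma_kD_k\le\sum_{i=1}^k\alpha_i^{-1}D_i+\tfrac14\tilde\delta^2\gamma_k^2\le2\beta+\tfrac94\tilde\delta^2\gamma_k^2 .
\]
Since $\|v_k-v^*\|^2\le2D_k$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:uniform}
There is a function $\omega$, independent of $(\alpha_k)_k$, with $\omega(\gamma)\to0$ as $\gamma\to\infty$, such that
\[
\|B_k^\delta(u)-G(u)\|^2\le\omega(\gamma_k)+5\delta^2\gamma_k\qquad\text{for all }u\in\Uad,\ k\ge1,\ \delta\ge0 .
\]
\end{lemma}

\begin{proof}
The range of $S_0^*$ is dense, and $G(\Uad)$ is compact by Corollary \ref{cor:G}. Hence for each $\eps>0$ there is $K_\eps$ such that every $G(u)$ lies within distance $\eps$ of some $S_0^*w_0$ with $\|w_0\|\le K_\eps$. We have $S_0^*w_0=S'(u)^*w$ for $w:=w_0+c_uS_0^*w_0$, and $\|w\|\le CK_\eps$.

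We apply Lemma \ref{lem:linear} with $\tilde z=z$. Since $(q,v-v^*)\le0$, we have $\Theta\le\eps^2/2$. The claim follows with $\omega(\gamma):=\inf_{\eps>0}\,(CK_\eps^2/\gamma+2\eps^2)$.
\end{proof}

\subsection{Convergence for exact data}

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass} hold, let $\delta=0$, and let $u_0\in\Uad$ be arbitrary. The sequence $(u_j)_j$ of Algorithm \ref{alg:outer} is relatively compact in $L^2(\Omega)$, and
\[
\dist(u_j,\Ust)\to0 .
\]
Its accumulation points form a connected set. If one of them is isolated in $\Ust$, then the whole sequence converges to it in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:uniform}, $\|\hat u_j-G(u_j)\|\to0$. Hence $(\hat u_j)_j$ is relatively compact. All $u_j$ lie in the closed convex hull of $\{u_0,\hat u_0,\hat u_1,\dots\}$, which is compact by Mazur's theorem. Lemma \ref{lem:descent} gives $\res(u_j)\to0$, so all accumulation points are stationary by Corollary \ref{cor:G}.

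The sequence $(\hat u_j-u_j)_j$ is relatively compact, and $\|S_0(\hat u_j-u_j)\|\le C\|b_j\|\to0$. As $S_0$ is injective, we conclude that $\|u_{j+1}-u_j\|\le\|\hat u_j-u_j\|\to0$. A relatively compact sequence whose increments tend to zero has a connected set of accumulation points. This also implies the last claim.
\end{proof}

\subsection{A priori stopping rule}
For $\delta>0$ we choose an index $k(\delta)$ and a tolerance $\eps(\delta)>0$ such that
\begin{equation}\label{rule}
\gamma_{k(\delta)}\to\infty,\qquad\delta^2\gamma_{k(\delta)}\to0,\qquad\eps(\delta)\to0\qquad\text{as }\delta\to0 .
\end{equation}
Algorithm \ref{alg:outer} is run with the data $z^\delta$ up to the first index $j=j(\delta)$ with
\[
N_j\ge k(\delta)\qquad\text{and}\qquad\|b_j\|+\gamma_{N_j}^{-1/2}\le\eps(\delta).
\]
The output is the $k(\delta)$-th iterate of the last inner run,
\[
u^\delta:=B^\delta_{k(\delta)}(u_{j(\delta)}).
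\]
This rule uses no information about the solution.

\begin{theorem}\label{thm:noise}
Let Assumption \ref{ass} and \eqref{rule} hold. Then $j(\delta)$ is finite, and
\[
\dist(u^\delta,\Ust)\to0\qquad\text{as }\delta\to0,
\]
uniformly with respect to $z^\delta$ and to the starting point $u_0\in\Uad$.
\end{theorem}

\begin{proof}
The index $j(\delta)$ is finite because $\gamma_{N_j}\to\infty$ and $b_j\to0$. By \eqref{resest},
\begin{equation}\label{resstop}
\res(u_{j(\delta)})\le C\eps(\delta)+\delta .
\end{equation}
Take any sequence of noise levels tending to zero, with arbitrary data $z^\delta$ and starting points. Along it, Corollary \ref{cor:G} gives $\dist(G(u_{j(\delta)}),\Ust)\to0$. Lemma \ref{lem:uniform} and \eqref{rule} give $\|u^\delta-G(u_{j(\delta)})\|\to0$.
\end{proof}

Note that the proof never compares the noisy iterates $u_j$ with those for exact data. The two sequences may well approach different stationary points.

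For convergence rates we do need hypotheses on the limit. Let $\bar u\in\Ust$, $\bar y:=S(\bar u)$ and $\bar p:=p(\bar u)$. The first hypothesis is a second-order condition of the type used in \cite{CDJ}. The second is the active set condition of \cite{PW16,P16} for the operator $S'(\bar u)$.

\begin{assumption}\label{ass:rate}\leavevmode
\begin{enumerate}
\item There are $\sigma,\rho>0$ such that $(p(u),\bar u-u)\ge\sigma\|S(u)-\bar y\|^2$ for all $u\in\Uad$ with $\|u-\bar u\|\le\rho$.
\item There are $\kappa>0$, a measurable set $I\supset\{\bar p=0\}$ and $\bar w\in L^2(\Omega)$ such that $\psi:=S'(\bar u)^*\bar w$ is bounded, $\bar u=P_\Uad(\psi)$ on $I$, and
\[
|\{x\in\Omega\setminus I:\ |\bar p(x)|<\eps\}|\le C\eps^\kappa\qquad\text{for all }\eps>0 .
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:rate}
Let $\bar u\in\Ust$ satisfy Assumption \ref{ass:rate}, and let \eqref{rule} hold with $\eps(\delta)=\delta$. If $\delta$ is small enough and $\|u^\delta-\bar u\|\le\rho/2$, then, with $k=k(\delta)$,
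\[
\|u^\delta-\bar u\|^2\le C\Big(\gamma_k^{-1}+\gamma_k^{-1}\sum_{i=1}^k\alpha_i^{-1}\gamma_i^{-\kappa}+\delta^2\gamma_k\Big).
\]
In particular, for constant $\alpha_k$, $\kappa<1$ and $k(\delta)=\lceil\delta^{-2/(1+\kappa)}\rceil$, this bound gives $\|u^\delta-\bar u\|\le C\delta^{\kappa/(1+\kappa)}$.
\end{theorem}

\begin{proof}
Let $u:=u_{j(\delta)}$ and $g:=G(u)$. For small $\delta$, Lemma \ref{lem:uniform} gives $\|g-\bar u\|\le\rho$. By \eqref{resstop} and Lemma \ref{lem:basic}, $\|S(g)-S(u)\|\le C\delta$. The function $q_g:=S'(u)^*(z-Y_u(g))$ satisfies $(q_g,\bar u-g)\le0$ and
\[
p(g)-q_g=S'(u)^*\big(Y_u(g)-S(g)+(c_u-c_g)\,p(g)\big).
\]
By \eqref{lip}, the argument of $S'(u)^*$ has norm at most $C\delta$. Therefore
\[
\sigma\|S(g)-\bar y\|^2\le(p(g)-q_g,\bar u-g)\le C\delta\,\|S(g)-\bar y\| ,
\]
and we obtain $\|S(u)-\bar y\|\le C\delta$.

Now put $\tilde z:=Y_u(\bar u)+z-\bar y+(c_u-c_{\bar u})\bar p$. Then $\|\tilde z-z^\delta\|\le C\delta$ by \eqref{lip}, and $S'(u)^*(\tilde z-Y_u(\bar u))=\bar p$. Thus Lemma \ref{lem:linear} applies with $v^*=\bar u$ and $q=\bar p$. We choose $w:=\bar w+(c_u-c_{\bar u})\psi$, so that $S'(u)^*w=\psi$ and $\|w\|\le C$.

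For $v\in\Uad$, the function $(\gamma\bar p+\psi-\bar u)(v-\bar u)$ is nonpositive on $I$. On $\Omega\setminus I$ it is at most $(C-\gamma|\bar p|)\,|v-\bar u|$. This expression is bounded above by a constant, and it is positive only on a set of measure at most $C\gamma^{-\kappa}$. Hence $\Theta(\gamma)\le C\gamma^{-\kappa}$, which proves the estimate.
\end{proof}

The first part of Assumption \ref{ass:rate} makes $\bar u$ isolated in $\Ust$. If the assumption holds at every stationary point with the same $\kappa$, then the compact set $\Ust$ is finite. In this case Theorem \ref{thm:noise} shows that the rate holds for $\dist(u^\delta,\Ust)$ from every starting point.

\section{Tikhonov regularization and local solutions}\label{sec:cons}
The stability theorem has consequences beyond the Bregman method. The convergence theory of Tikhonov regularization concerns global or suitably selected local minimizers, see \cite{PW18}, whereas a numerical solver only returns a stationary point. No selection is needed.

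\begin{theorem}\label{thm:tik}
Let $\beta_i>0$ with $\beta_i\to0$ and $\delta_i^2/\beta_i\to0$. Let $u_i$ be any stationary point of $H^{\delta_i}(u)+\frac{\beta_i}2\|u\|^2$ on $\Uad$. Then $\dist(u_i,\Ust)\to0$.
\end{theorem}

\begin{proof}
Stationarity means that $u_i$ minimizes the convex functional $H^{\delta_i}_{u_i}(v)+\frac{\beta_i}2\|v\|^2$ over $\Uad$. In other words, $u_i=B_1^{\delta_i}(u_i)$ for $\alpha_1=\beta_i$. By Lemma \ref{lem:uniform}, $\|u_i-G(u_i)\|\to0$. Hence $\res(u_i)\to0$, and Corollary \ref{cor:G} applies.
\end{proof}

A control $\bar u\in\Uad$ is a \emph{local solution} if it minimizes $H$ among the admissible controls in some $L^2$-ball around $\bar u$. It is a \emph{strong local solution} if it does so among all admissible controls whose states are close to $S(\bar u)$. We measure the states in $L^2(\Omega)$; the property then also holds with $L^\infty(\Omega)$.

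Strong local solutions are local solutions. The converse is clear for bang-bang controls, and strong local optimality is known under second-order sufficient conditions \cite{CM}. For \eqref{P} the converse always holds.

\begin{theorem}\label{thm:strong}
Every local solution $\bar u$ of \eqref{P} is a strong local solution.
\end{theorem}

\begin{proof}
Let $\bar y:=S(\bar u)$ and $F(u):=\frac12\|S(u)-\bar y\|^2$. The functionals $H$ and $F$ are weakly continuous on $\Uad$, so $H$ has a minimizer $u_i$ on $\{u\in\Uad:F(u)\le1/i\}$. If the claim is false, then $H(u_i)<H(\bar u)$ for all $i$.

By minimality of $u_i$, the convex set
\[
\{(H'(u_i)(v-u_i),\,F'(u_i)(v-u_i)):\ v\in\Uad\}\subset\R^2
\]
does not meet the open negative quadrant. Separation gives $\theta_i\in[0,1]$ such that $u_i$ is stationary for $\theta_iH+(1-\theta_i)F$ on $\Uad$. Up to a constant, this is the tracking functional with target $z_i=\bar y+\theta_i(z-\bar y)$. Thus $u_i$ solves \eqref{Plin} for the data $c_{u_i}$, $f_{u_i}$, $z_i$, while $\bar u$ solves it for $c_{\bar u}$, $f_{\bar u}$, $z$.

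Since $S(u_i)\to\bar y$, estimate \eqref{lip} and Theorem \ref{thm:stab} yield $\|u_i-\bar u\|\to0$. This contradicts the local optimality of $\bar u$.
\end{proof}

\begin{corollary}
Let $\delta=0$, and let $\bar u$ be a local solution that is isolated in $\Ust$. If $\|S(u_0)-S(\bar u)\|$ and $\Sigma$ are small enough, then Algorithm \ref{alg:outer} converges to $\bar u$ in $L^2(\Omega)$.
\end{corollary}

\begin{proof}
Put $\ell(u):=\|S(u)-S(\bar u)\|$. By Theorem \ref{thm:strong} and the compactness of $\Ust\setminus\{\bar u\}$, there is $\rho>0$ such that $\bar u$ minimizes $H$ on $\{\ell\le2\rho\}$ and is the only stationary point there. Then $H>H(\bar u)$ on $\{0<\ell\le\rho\}$, since a point of equality would be stationary.

By Lemma \ref{lem:basic} and \eqref{resest},
\[
\ell(u_{j+1})\le\ell(u_j)+C\big(\res(u_j)+\Sigma^{1/2}\big).
\]
By Corollary \ref{cor:G}, $\res(u)\to0$ as $\ell(u)\to0$. Hence there is $\rho'\in(0,\rho)$ such that, for all small $\Sigma$, the bound $\ell(u_j)\le\rho'$ implies $\ell(u_{j+1})\le\rho$.

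On the weakly compact set $\{\rho'\le\ell\le\rho\}$ we have $H\ge H(\bar u)+\beta$ for some $\beta>0$. If $\ell(u_0)<\rho'$ and $H(u_0)+C_0\Sigma<H(\bar u)+\beta$, then Lemma \ref{lem:descent} shows that no iterate enters this set. So $\ell(u_j)<\rho'$ for all $j$, and Theorem \ref{thm:exact} gives the claim.
\end{proof}

\begin{remark}
Two questions remain open. First, we do not know whether the whole sequence in Theorem \ref{thm:exact} converges when $\Ust$ contains a continuum. Second, our proof uses that the subgradient is reset to zero after each linearization. It does not cover the iteration that applies the Bregman step directly to the nonlinear functional $H$ and keeps the accumulated subgradient.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ADS} S.~N. Antontsev, J.~I. D\'iaz and S.~Shmarev. \emph{Energy Methods for Free Boundary Problems}. Birkh\"auser, 2002.
\bibitem{BB} M.~Bachmayr and M.~Burger. Iterative total variation schemes for nonlinear inverse problems. \emph{Inverse Problems} 25, 2009.
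\bibitem{Be} F.~Bernis. Compactness of the support in convex and nonconvex fourth order elasticity problems. \emph{Nonlinear Anal.} 6, 1982.
\bibitem{BRH} M.~Burger, E.~Resmerita and L.~He. Error estimation for Bregman iterations and inverse scale space methods in image restoration. \emph{Computing} 81, 2007.
\bibitem{C12} E.~Casas. Second order analysis for bang-bang control problems of PDEs. \emph{SIAM J. Control Optim.} 50, 2012.
\bibitem{CDJ} E.~Casas, A.~Dom\'inguez Corella and N.~Jork. New assumptions for stability analysis in elliptic optimal control problems. \emph{SIAM J. Control Optim.} 61, 2023.
\bibitem{CM} E.~Casas and M.~Mateos. Critical cones for sufficient second order conditions in PDE constrained optimization. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{CWW} E.~Casas, D.~Wachsmuth and G.~Wachsmuth. Sufficient second-order conditions for bang-bang control problems. \emph{SIAM J. Control Optim.} 55, 2017.
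\bibitem{CN} C.~Clason and V.~H. Nhu. Bouligand--Landweber iteration for a non-smooth ill-posed problem. \emph{Numer. Math.} 142, 2019.
\bibitem{FS} K.~Frick and O.~Scherzer. Regularization of ill-posed linear equations by the non-stationary augmented Lagrangian method. \emph{J. Integral Equations Appl.} 22, 2010.
\bibitem{FJ} F.~Fuica and N.~Jork. On quantitative sufficient second-order optimality conditions for elliptic optimal control problems. arXiv:2608.14525, 2026.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{JZ} Q.~Jin and M.~Zhong. Nonstationary iterated Tikhonov regularization in Banach spaces with uniformly convex penalty terms. \emph{Numer. Math.} 127, 2014.
\bibitem{K97} B.~Kaltenbacher. Some Newton-type methods for the regularization of nonlinear ill-posed problems. \emph{Inverse Problems} 13, 1997.
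\bibitem{KNS} B.~Kaltenbacher, A.~Neubauer and O.~Scherzer. \emph{Iterative Regularization Methods for Nonlinear Ill-Posed Problems}. De Gruyter, 2008.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasilinear Equations of Parabolic Type}. AMS, 1968.
\bibitem{OBGXY} S.~Osher, M.~Burger, D.~Goldfarb, J.~Xu and W.~Yin. An iterative regularization method for total variation-based image restoration. \emph{Multiscale Model. Simul.} 4, 2005.
\bibitem{P16} F.~P\"orner. A priori stopping rule for an iterative Bregman method for optimal control problems. arXiv:1608.06771, 2016.
\bibitem{PW16} F.~P\"orner and D.~Wachsmuth. An iterative Bregman regularization method for optimal control problems with inequality constraints. arXiv:1603.05792, 2016.
\bibitem{PW18} F.~P\"orner and D.~Wachsmuth. Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. arXiv:1705.01427, 2017.
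\bibitem{Tr} F.~Tr\"oltzsch. \emph{Optimal Control of Partial Differential Equations}. AMS, 2010.
\end{thebibliography}

\end{document}
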